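# A Short Convergence Proof for Pruned and Quantized Federated Learning with Smooth Local Losses and Explicit Aggregation Bias

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Chiasserini, and Deng base their APQ-FL method on a convergence bound for federated learning with pruned models and quantized updates. Their derivation uses two conditions that their theorem does not list: each local loss is $L$-smooth, and, for every weight, the local gradients of the devices retaining it average to the global gradient. We show that the bound is false if either condition is dropped, so it cannot be proved exactly as printed. Under their listed assumptions and these two conditions, we give a short proof of the entire bound, with no constant enlarged, for arbitrary pruning masks and twice the range of learning rates. The proof completes a square and applies Jensen's inequality before expanding anything, which leaves one weight, one device, and one local step. Without the second condition, the same proof gives the bound with one explicit bias term added.**

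***Index Terms*—Federated learning, convergence analysis, model pruning, stochastic quantization, aggregation bias.**

## I. Introduction

In wireless federated learning (FL), a device can save computation by training a pruned model and save bandwidth by quantizing its update. Li, Gao, Chiasserini, and Deng [1, Theorem 1] bound the average squared gradient of such a system in terms of the pruning ratios and bit widths. They then allocate resources by minimizing this bound. This paper gives a simpler derivation of the bound and identifies the hypotheses missing from its statement.

### A. Related Works

The closest arguments are [1, Appendix A] and that of Zhou, Lan, Venkataramani, and Ding [2]. The latter introduced a minimum coverage index for weight-wise aggregation, and separated the displacement of a local model into a pruning part and a training part. We use both ideas. A related bound for hierarchical networks appears in [3]. The proofs in [1] and [2] estimate the linear and quadratic terms of the smoothness inequality separately, for the whole aggregated update.

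Ajalloeian and Stich [4] gave a descent lemma for stochastic gradient descent (SGD) with biased gradients, and our bias term plays the role of their error floor. Applying their lemma here would still require estimates of the bias and variance of the aggregated multi-step update. Non-vanishing bias is known to arise from device selection [5] and from subnetwork training [6]. The need to cover every weight is pointed out in [2]. Our first two counterexamples are elementary instances of these known effects.

Our other ingredients are also standard. They are the telescoping argument for nonconvex SGD [7], the bounded-gradient estimate of local drift [8], and the moments of stochastic rounding [9]. We derive each where it is needed.

### B. Challenges and Contributions

The aggregated update is awkward for two reasons. Different weights are averaged over different devices. Also, the noise in one local step affects all later gradients, so the accumulated noise is correlated with the accumulated gradient. We avoid both difficulties by changing the order of the argument.

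- **A simpler proof.** After a square is completed, each weight contributes the square of an average over devices and local steps. Jensen's inequality reduces this to a single device and step, where the errors are orthogonal. No moment of the aggregated gradient has to be estimated or cancelled.
- **No loss of strength.** Under the hypotheses that the derivation in [1] uses, we recover its inequality with two smaller terms and twice the learning-rate range. We also dispense with the pruning-error inequality that it imports. With $L$-smooth local losses and otherwise arbitrary data, selection, and masks satisfying the listed assumptions, one bias term is added.
- **A necessary correction.** Three examples show that the assumptions listed in [1] do not suffice. We therefore prove the corrected statement, not the literal one.

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the appendices.

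## II. System Model

We use the learning model of [1]. There are $K$ devices with losses $F_k:\mathbb R^J\to\mathbb R$, and $F=\frac1K\sum_kF_k$ has a finite infimum $F_*$. Rounds are numbered $t=1,\dots,T$. The first starts from the initial model $\boldsymbol w_1=\boldsymbol w_0$, and $F_0=F(\boldsymbol w_0)$. A superscript $j$ denotes a coordinate.

As in the bound of [1], the nonempty sets $\mathcal K_t$ of selected devices, the pruning ratios, and the quantizer parameters are treated as given. The wireless channel enters only through them.

### A. Model Pruning

Device $k\in\mathcal K_t$ receives a mask $\boldsymbol m_t^k\in\{0,1\}^J$ with $J\rho_t^k$ zeros. Masks are fixed at the start of the round and may depend on the past in any way. This includes the rule of [1], which prunes the weights with the smallest squared product of gradient and weight. We write $\mathcal K_t^j=\{k\in\mathcal K_t:m_t^{k,j}=1\}$.

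### B. Model Quantization

The magnitude of each transmitted entry $x$ lies in a prescribed interval of length $\delta_{t,k}$, divided into $2^{q_t^k}-1$ equal cells. If $|x|$ lies in the cell $[c,c']$, the quantizer $\mathcal Q$ keeps the sign of $x$. Using fresh randomness, it rounds the magnitude to $c'$ with probability $(|x|-c)/(c'-c)$, and to $c$ otherwise. The rounded magnitude has mean $|x|$ and variance $(|x|-c)(c'-|x|)\le(c'-c)^2/4$. Thus, given $x$,

$$
\mathbb E[\mathcal Q(x)-x]=0,\qquad \mathbb E(\mathcal Q(x)-x)^2\le\frac{\varepsilon_t^k}{4},\qquad \varepsilon_t^k:=\frac{\delta_{t,k}^2}{(2^{q_t^k}-1)^2}. \tag{1}
$$

### C. Learning Process

Each selected device starts from $\hat{\boldsymbol w}_{t,0}^k=\boldsymbol w_t\odot\boldsymbol m_t^k$ and takes the steps

$$
\hat{\boldsymbol w}_{t,r+1}^k=\hat{\boldsymbol w}_{t,r}^k-\eta\nabla F_k(\hat{\boldsymbol w}_{t,r}^k,\xi_{t,r}^k)\odot\boldsymbol m_t^k,\qquad 0\le r<\tau, \tag{2}
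$$

where $\xi_{t,r}^k$ is a mini-batch. With $\Delta\boldsymbol w_t^k=\hat{\boldsymbol w}_{t,\tau}^k-\hat{\boldsymbol w}_{t,0}^k$, the server sets

$$
w_{t+1}^j=w_t^j+\frac1{|\mathcal K_t^j|}\sum_{k\in\mathcal K_t^j}\mathcal Q(\Delta w_t^{k,j}). \tag{3}
$$

If $\mathcal K_t^j$ is empty, then $w_{t+1}^j=w_t^j$.

## III. Convergence Analysis

### A. The Convergence Bound

**Assumption 1** (Smoothness)**.** *Each $\nabla F_k$, and hence $\nabla F$, is $L$-Lipschitz, where $L>0$.*

**Assumption 2** (Gradient Noise)**.** *Given everything that precedes the draw of $\xi_{t,r}^k$, the noise $\nabla F_k(\hat{\boldsymbol w}_{t,r}^k,\xi_{t,r}^k)-\nabla F_k(\hat{\boldsymbol w}_{t,r}^k)$ has mean zero and expected squared norm at most $\sigma^2$.*

**Assumption 3** (Second Moments)**.** *There are $G,D>0$ with $\mathbb E\|\nabla F_k(\hat{\boldsymbol w}_{t,r}^k,\xi_{t,r}^k)\|^2\le G^2$ and $\mathbb E\|\boldsymbol w_t\|^2\le D^2$ throughout training.*

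**Assumption 4** (Occurrence Ratio)**.** *There is $p^*>0$ such that $|\mathcal K_t^j|\ge p^*|\mathcal K_t|$ whenever $\mathcal K_t^j\ne\emptyset$.*

Assumptions 2–4 are those of [1], in the form in which its proof applies them. Assumption 1 is stated there only for $F$, but is applied to each $F_k$ in step (c) of [1, (36)].

Put $H=\frac{2L^2D^2}{Tp^*}$ and $\beta=\frac1{8\eta\tau LD^2}$. For $\eta\le\frac1{2\tau L}$, Theorem 1 of [1] asserts that

$$
\begin{aligned}
\frac1{TJ}\sum_{t=1}^T\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le{}&\frac{2(F_0-F_*)}{TJ\eta\tau}+2\eta\tau L\sigma^2+\frac{\eta^2G^2L^2(\tau-1)(2\tau-1)}{3p^*}\\
&+H\sum_{t=1}^T\frac1{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\big(\rho_t^k+\beta\varepsilon_t^k\big).
\end{aligned}\tag{4}
$$

Define the *aggregation bias* $\boldsymbol b_t$ by

$$
b_t^j=\nabla F^j(\boldsymbol w_t)-\frac1{|\mathcal K_t^j|}\sum_{k\in\mathcal K_t^j}\nabla F_k^j(\boldsymbol w_t), \tag{5}
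$$

where an empty average is zero. The first equality of [1, (36)] replaces the first term of (5) by the second for every $j$. That derivation therefore takes $\boldsymbol b_t=\boldsymbol 0$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $0<\eta\le\frac1{\tau L}$. Then*

$$
\begin{aligned}
\frac1{TJ}\sum_{t=1}^T\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le{}&\frac{2(F_0-F_*)}{TJ\eta\tau}+\eta\tau L\sigma^2+\frac{\eta^2G^2L^2(\tau-1)(2\tau-1)}{3Jp^*}\\
&+H\sum_{t=1}^T\frac1{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\big(\rho_t^k+\beta\varepsilon_t^k\big)+\frac2{TJ}\sum_{t=1}^T\mathbb E\|\boldsymbol b_t\|^2.
\end{aligned}\tag{6}
$$

*In particular, (4) holds if $\boldsymbol b_t=\boldsymbol 0$ in every round.*

The proof is in Appendix A.

**Remark 1** (What is simpler)**.** The proof in [1] polarizes an inner product, splits the squared update into three parts, and cancels the squared aggregated gradient between the two estimates [1, (33)–(35)]. One identity, (8) below, and convexity of the square replace these steps. Applying Jensen's inequality so early forgoes any variance reduction from averaging, but (4) contains none.

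The proof in [1] also imports the inequality $\mathbb E\|\boldsymbol w_t-\hat{\boldsymbol w}_{t,0}^k\|^2\le\rho_t^k\,\mathbb E\|\boldsymbol w_t\|^2$, which can fail for the pruning rule used there. With weights $(2,1)$, gradient $(0,1)$, and ratio $1/2$, it would read $4\le5/2$. We use only that a nonzero number of pruned weights is at least one.

**Remark 2** (Size of the bias)**.** The bias vanishes if the local losses coincide and every weight is retained by some selected device. It also vanishes for arbitrary data if all devices participate without pruning. More generally, if $\|\nabla F_k(\boldsymbol w_t)-\nabla F(\boldsymbol w_t)\|\le\zeta$ for all $k$, then Jensen's inequality and Assumption 4 give

$$
\|\boldsymbol b_t\|^2\le\frac{\zeta^2}{p^*}+\sum_{j:\,\mathcal K_t^j=\emptyset}\big(\nabla F^j(\boldsymbol w_t)\big)^2.
$$

### B. The Unstated Conditions Cannot Be Dropped

The next result is not used in proving Theorem 1. It explains why our statement must differ from the printed one.

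**Proposition 1.** *In each of the following settings there is an instance in which $F$ is $L$-smooth, Assumptions 2–4 hold, and $\eta=\frac1{2\tau L}$, but (4) fails for every $T\ge5$:*

1. *every $F_k$ is $L$-smooth and nothing is pruned, but one device is never selected;*
2. *there is a single device, and one weight is always pruned;*
3. *all devices participate without pruning, so that $\boldsymbol b_t=\boldsymbol 0$, but the $F_k$ are not $L$-smooth.*

The proof is in Appendix B.

The first case shows that (4) does not extend to non-IID data under arbitrary device selection, contrary to the discussion following the theorem in [1].

## IV. Conclusion

For $L$-smooth local losses and zero aggregation bias, the bound of [1] follows from its remaining assumptions by a second-moment calculation for one local step. Neither condition can simply be omitted. When the bias is nonzero, the same calculation gives (6), whose last term records an effect of selection and pruning that (4) leaves out.

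## Appendix A: Proof of Theorem 1

Fix a round $t$, and let $\mathbb E_t$ denote expectation given the past and the masks of this round. Write

$$
\theta=\eta\tau L\in(0,1],\qquad \boldsymbol g=\nabla F(\boldsymbol w_t),\qquad \boldsymbol v=\boldsymbol w_{t+1}-\boldsymbol w_t,\qquad \boldsymbol d_r^k=\nabla F_k(\boldsymbol w_t)-\nabla F_k(\hat{\boldsymbol w}_{t,r}^k).
$$

Let $\boldsymbol n_r^k$ be the noise in Assumption 2, and let $e^{k,j}=\mathcal Q(\Delta w_t^{k,j})-\Delta w_t^{k,j}$. For a set $S$ of devices, $\operatorname{avg}_S$ stands for $\frac1{\tau|S|}\sum_{k\in S}\sum_{r=0}^{\tau-1}$.

Smoothness gives $F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)\le\langle\boldsymbol g,\boldsymbol v\rangle+\frac L2\|\boldsymbol v\|^2$. Completing the square,

$$
2L\,[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]\le\|\boldsymbol g+L\boldsymbol v\|^2-\|\boldsymbol g\|^2. \tag{7}
$$

*1) One weight, one device, one step.* If $\mathcal K_t^j\neq\emptyset$, then (2), (3), and (5) give

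$$
g^j+Lv^j=\operatorname{avg}_{\mathcal K_t^j}\Big[\underbrace{(1-\theta)g^j+\theta b_t^j+\theta d_r^{k,j}}_{X}-\theta n_r^{k,j}+Le^{k,j}\Big]. \tag{8}
$$

By Jensen's inequality, the square of this average is at most the average of the squares. For fixed $k$ and $r$, the variables $X$, $n_r^{k,j}$, and $e^{k,j}$ are determined in that order, and each of the last two has mean zero given what precedes it. Hence the cross terms have expectation zero.

Moreover, $X$ is the convex combination of $g^j$, $2b_t^j$, and $2d_r^{k,j}$ with weights $1-\theta$, $\theta/2$, and $\theta/2$. So $X^2$ is at most the same combination of their squares. With Assumption 2 and (1), we obtain

$$
\mathbb E_t(g^j+Lv^j)^2\le(1-\theta)(g^j)^2+2\theta(b_t^j)^2+\theta^2\sigma^2+\frac1{p^*}\operatorname{avg}_{\mathcal K_t}\Big[2\theta\,\mathbb E_t(d_r^{k,j})^2+\frac{L^2\varepsilon_t^k}4\Big]. \tag{9}
$$

Here we used that $\operatorname{avg}_{\mathcal K_t^j}\le\frac1{p^*}\operatorname{avg}_{\mathcal K_t}$ on nonnegative terms, by Assumption 4. If $\mathcal K_t^j=\emptyset$, then $v^j=0$ and $b_t^j=g^j$, so (9) holds in that case too.

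*2) Local displacement.* By (2),

$$
\boldsymbol w_t-\hat{\boldsymbol w}_{t,r}^k=\boldsymbol w_t\odot(\boldsymbol 1-\boldsymbol m_t^k)+\eta\sum_{s=0}^{r-1}\nabla F_k(\hat{\boldsymbol w}_{t,s}^k,\xi_{t,s}^k)\odot\boldsymbol m_t^k.
$$

The two terms have disjoint supports, so their squared norms add. The first vanishes unless $J\rho_t^k\ge1$, so its squared norm is at most $J\rho_t^k\|\boldsymbol w_t\|^2$. Applying Cauchy–Schwarz to the second and using Assumptions 1 and 3 gives

$$
\mathbb E\|\boldsymbol d_r^k\|^2\le L^2\big(J\rho_t^kD^2+\eta^2r^2G^2\big). \tag{10}
$$

*3) Summation.* Sum (9) over $j$, take expectations, use (7) and (10), and divide by $J\theta$:

$$
\begin{aligned}
\frac{\mathbb E\|\nabla F(\boldsymbol w_t)\|^2}J\le{}&\frac{2\,\mathbb E[F(\boldsymbol w_t)-F(\boldsymbol w_{t+1})]}{J\eta\tau}+\eta\tau L\sigma^2+\frac{2\,\mathbb E\|\boldsymbol b_t\|^2}J\\
&+\frac1{p^*}\operatorname{avg}_{\mathcal K_t}\Big[\frac{2\eta^2G^2L^2r^2}J+2L^2D^2\rho_t^k+\frac{L\varepsilon_t^k}{4\eta\tau}\Big].
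\end{aligned}
$$

Now average over $t$. The loss differences sum to at most $F_0-F_*$, the mean of $r^2$ is $(\tau-1)(2\tau-1)/6$, and $\frac L{4\eta\tau}=2L^2D^2\beta$. This proves (6). When every $\boldsymbol b_t$ vanishes, each remaining term of (6) is at most its counterpart in (4). ∎

## Appendix B: Proof of Proposition 1

All three instances use exact gradients, the quantizer range $[0,1]$, and $q_t^k=2$. They have $\sigma=0$, $L=D=p^*=1$, $\eta\tau=1/2$, and a constant pruning ratio $\rho$. The right side of (4) is then

$$
R=\frac{4(F_0-F_*)}{TJ}+\frac{\eta^2G^2(\tau-1)(2\tau-1)}3+2\rho+\frac1{18}.
$$

In each instance every transmitted update is zero and is quantized exactly. Hence $\boldsymbol w_t=\boldsymbol w_0$ for all $t$, and the left side of (4) equals $\|\nabla F(\boldsymbol w_0)\|^2/J$.

*1) An unselected device.* Take $J=\tau=1$, $K=2$, $F_1(w)=\frac12(w-1)^2$, $F_2(w)=\frac12(w+1)^2$, and $w_0=1$. Always select only device 1, without pruning. Its gradient is zero, and $G=2$ is admissible. Since $F(w)=\frac12(w^2+1)$, the left side is $1$, whereas $R=\frac2T+\frac1{18}$.

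*2) A weight that is always pruned.* Take $K=\tau=1$, $J=2$, $F(x,y)=\frac12(x-1)^2+\frac12(y-2)^2$, and $\boldsymbol w_0=(1,0)$. Always prune $y$, whose importance score is zero and therefore minimal. The gradient is $(0,-2)$, so the retained weight does not move and $G=2$ is admissible. The left side is $2$, whereas $R=\frac4T+1+\frac1{18}$.

*3) Smoothness of $F$ alone.* Take $J=1$, $K=\tau=2$, $F_1(w)=4w^2+w$, $F_2(w)=-3w^2$, and $w_0=0$. Select both devices without pruning. The average $F(w)=\frac12(w^2+w)$ is $1$-smooth, and $F_0-F_*=\frac18$. With $\eta=\frac14$, device 1 follows the path $0,-\frac14,0$ with gradients $1$ and $-1$, while device 2 stays at $0$. Thus $G=1$ is admissible. The left side is $\frac14$, whereas $R=\frac1{2T}+\frac1{16}+\frac1{18}$.

In each case the left side exceeds $R$ for all $T\ge5$. ∎
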